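# A Short Proof of the Asymptotic Normality of Single Minor Component Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

An elementary proof is given of the asymptotic distributions which Sakai and Miyagi calculated for the modified PAST algorithm, its LMS version and the Krasulina/Reddy (KR) algorithm. The input is i.i.d. Gaussian, and the smallest eigenvalue $\lambda_n>0$ of its covariance matrix is simple. The initial vector is arbitrary, and estimates are normalized in length and sign. For the decreasing gain, convergence in distribution is proved under the condition $\lambda_{n-1}>3\lambda_n/2$. For a constant gain, both distributions and covariances converge as time tends to infinity and then the gain tends to zero. We also show that the unnormalized KR vector diverges, and that the covariances need not converge for the decreasing gain.

## 1 Introduction

The eigenvector belonging to the smallest eigenvalue of a covariance matrix can be estimated recursively at a cost linear in the dimension. Krasulina [2] and Reddy et al. [3] have proposed a gradient algorithm for this task, and Sakai and Shimizu [4] a modification of the PAST algorithm. Sakai and Miyagi [1] have calculated the asymptotic distributions of these algorithms from the limit theorems of the ordinary differential equation (ODE) method [5]. They point out that the stability hypothesis of those theorems fails, although the Liapunov equations can still be solved.

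We know of no complete proof of their results. The usual route would combine local coordinates on the sphere, a convergence theorem, a theorem excluding unstable equilibria [6], and a central limit theorem for stochastic approximation [7, 8]. A constant gain needs a separate theory of invariant measures and Ornstein–Uhlenbeck limits, as in the recent work of Li and Wu [9]. For Oja's principal component algorithm, Li et al. [10] have used diffusion approximations, and Xu and Li [11] a linearization from a random initial vector.

Here this machinery is replaced by two one-step inequalities, which serve all the algorithms and both gains. The first drives the estimate to the minor component from any starting point. The second keeps its error close to a weighted sum of independent vectors. The only limit theorems used in the proof are the Borel–Cantelli lemma, the martingale convergence theorem and Liapunov's central limit theorem.

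Three ideas are borrowed. Delmas and Cardoso [12] have worked with the projection matrix instead of the vector. Comparison with a linear recursion is classical [7, 8]. Balsubramani, Dasgupta and Freund [13] have iterated an exponential moment of the squared overlap with a changing parameter, and this is the closest precursor of our first inequality. They need a random initial vector and a division into epochs. We avoid both by retaining a second-order term, which has the favorable sign for Gaussian input.

The main statements are Results 1–3 in Section 4, numbered as in [1]. Result 1 concerns the covariance of the limit law, and the KR result concerns the normalized vector. Section 5 shows that the stronger readings are false.

## 2 Minor component analysis

Let $x_1,x_2,\dots$ be independent $N(0,C)$ vectors in $\mathbb R^n$, $n\ge2$. The matrix $C$ has orthonormal eigenvectors $u_i$ and eigenvalues
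$$\lambda_1\ge\dots\ge\lambda_{n-1}>\lambda_n>0 .$$
Starting from any unit vector $v_0$, we consider
$$\epsilon_k=v_{k-1}^\top x_k,\qquad \psi_k=x_k-\epsilon_kv_{k-1},\qquad v_k=\frac{v_{k-1}-a_k\epsilon_k\psi_k}{|v_{k-1}-a_k\epsilon_k\psi_k|}.\tag{1}$$
The *modified PAST algorithm* takes $a_k=1/q_k$, where $q_k=\beta q_{k-1}+\epsilon_k^2$, $0<\beta\le1$, and $q_0\ge0$ is arbitrary. Its eigenvalue estimate is $R_k=\gamma_kq_k$, with
$$\gamma_k=1/k\quad(\beta=1,\text{ decreasing gain}),\qquad \gamma_k=\gamma=1-\beta\quad(\beta<1,\text{ constant gain}).$$
The *LMS type algorithm* takes a constant $a_k=\mu>0$. The *KR algorithm* starts from $V_0\ne0$ and is
$$V_k=V_{k-1}-\mu\left[(V_{k-1}^\top x_k)x_k-\frac{(V_{k-1}^\top x_k)^2}{|V_{k-1}|^2}V_{k-1}\right].\tag{2}$$

An eigenvector is determined only up to sign, so we write $\hat v_k=\pm v_k$ with $u_n^\top\hat v_k\ge0$. For a constant gain, limits are taken as $k\to\infty$ and then $\gamma\to0$. That is, there is a function $k_0(\gamma)$ such that the convergence holds whenever $\gamma\to0$ and $k\ge k_0(\gamma)$. The symbol $\Rightarrow$ denotes convergence in distribution.

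## 3 The linear comparison approach

Let $\zeta_k$ be i.i.d. centered vectors with finite fourth moments and diagonal covariance matrix $S$. For a diagonal matrix $A$, define
$$L_0=0,\qquad L_k=(I-\gamma_kA)L_{k-1}+\gamma_k\zeta_k .\tag{3}$$

**Theorem 1** (*Decreasing gain*). If $A>I/2$, then $\sqrt k\,L_k\Rightarrow N(0,S(2A-I)^{-1})$ and $E|L_k|^4=O(k^{-2})$.

**Theorem 2** (*Constant gain*). If $A>0$, then $L_k/\sqrt\gamma\Rightarrow N(0,S(2A)^{-1})$, the covariance matrices converge, and $E|L_k|^4=O(\gamma^2)$ uniformly in $k$.

*Proof.* The coordinate of $L_k$ belonging to an entry $\alpha$ of $A$ is a sum of i.i.d. variables with weights $b_j=\gamma_j\prod_{i=j+1}^k(1-\alpha\gamma_i)$.

For a small constant gain, $b_j\le\gamma$, and $\sum_jb_j^2$ increases to $\gamma/(2\alpha-\alpha^2\gamma)$. For the decreasing gain, $b_j\sim j^{\alpha-1}k^{-\alpha}$ as $j\to\infty$, uniformly in $k\ge j$, while $b_j=O(k^{-\alpha})$ for fixed $j$. Hence $k\sum_jb_j^2\to1/(2\alpha-1)$ and $k\max_jb_j^2\to0$.

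In both cases the scaled covariances converge as stated and $\sum_jb_j^4=o(\gamma_k^2)$, so Liapunov's theorem applies. The fourth moment of the coordinate is $O\big((\sum_jb_j^2)^2\big)$. ∎

## 4 The distribution of the minor component estimate

Replacing $x,q,\mu$ by $x/\sqrt{\lambda_n},\,q/\lambda_n,\,\lambda_n\mu$ leaves $v_k$ unchanged. We therefore assume $\lambda_n=1$ in the proofs, and use the $u_i$ as coordinate axes. For the LMS type algorithm we put $\gamma=\mu$ and $\beta=1-\gamma$, and carry $R_k$ along as an auxiliary variable.

Split vectors into their first $n-1$ coordinates and the last one: $v=(y,t)$, $x=(x_\perp,x_\parallel)$, $\psi=(\psi_\perp,\psi_\parallel)$. Put
$$s=|y|=\sqrt{1-t^2},\qquad \rho=v^\top Cv,\qquad r=s+|R-1| .$$
Thus $r$ measures the distance from the target, and
$$(\lambda_{n-1}-1)s^2\le\rho-1\le\lambda_1s^2.\tag{4}$$
The positive constants $c,K$ may change from line to line, but do not depend on $k$ or $\gamma$.

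**The eigenvalue estimate.** With the weights $w_j=\gamma_k\beta^{k-j}$, $1\le j\le k$, we have
$$R_k=\gamma_k\beta^kq_0+\sum_jw_j\rho_{j-1}+M_k,\qquad M_k=\sum_jw_j(\epsilon_j^2-\rho_{j-1}).\tag{5}$$
Here $w_j\le\gamma_k$, and $\sum_jw_j\le1$ tends to $1$ as $k\to\infty$.

Given the past, $\epsilon_j^2/\rho_{j-1}$ is a $\chi^2_1$ variable, and $Ee^{h(\chi_1^2-1)}\le e^{2h^2}$ for $|h|\le1/4$. Successive conditioning gives $Ee^{hM_k/(\lambda_1\gamma_k)}\le e^{2h^2/\gamma_k}$. Taking $h=\pm\eta/(4\lambda_1)$, we obtain
$$P(|M_k|>\eta)\le2e^{-\eta^2/(8\lambda_1^2\gamma_k)},\qquad0<\eta\le1.\tag{6}$$
Call the state $(v,R)$ *regular* if $1/2\le R\le2\lambda_1$. Since $1\le\rho\le\lambda_1$, an irregular state at a large time $k$ has $|M_k|>1/4$. So, for large $k$,
$$P(\text{state }k\text{ is irregular})\le2e^{-c_0/\gamma_k},\qquad c_0=1/(128\lambda_1^2).\tag{7}$$

**One step.** Consider a step from a regular state $(v,R)$ to $(v',R')$, with input $x$ and gain $\gamma\le1/2$. Let $E'$ denote expectation given the past. Write $\tilde O(b)$ for a quantity bounded by $Kb(1+|x|)^K$; its conditional $p$th moment is $O(b^p)$.

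Since $R'=(1-\gamma)R+\gamma\epsilon^2\ge1/4$, we have $a\le4\gamma$ and $a=\bar a+\tilde O(\gamma^2)$. Here $\bar a=\gamma/R$ for PAST and $\bar a=\gamma$ for LMS. As $\psi\perp v$,
$$v'v'^\top=\frac{(v-a\epsilon\psi)(v-a\epsilon\psi)^\top}{1+a^2\epsilon^2|\psi|^2}.$$
The last column of this identity gives
$$D:=t'^2-t^2=-2\bar at\epsilon\psi_\parallel+\bar a^2\epsilon^2\psi_\parallel^2+\tilde O(\gamma^2|t|+\gamma^3),\tag{8}$$
$$t'y'-ty=-\bar ag+\tilde O(\gamma^2),\qquad g=\epsilon(t\psi_\perp+\psi_\parallel y).\tag{9}$$
With $z=a|\epsilon\psi|$, it also gives $|D|\le(2z+z^2)/(1+z^2)\le3z\le12\gamma|x|^2$.

We have $E'\epsilon\psi=Cv-\rho v$, and in particular $E'\epsilon\psi_\parallel=(1-\rho)t$. Also $\psi_\parallel=(u_n-tv)^\top x$ with $|u_n-tv|=s$. The Gaussian fourth moment formula and $C\ge I$ give $E'\epsilon^2\psi_\parallel^2\ge E'\epsilon^2\,E'\psi_\parallel^2\ge s^2$. Hence, by (4) and (8),
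$$E'D\ge cs^2\gamma(t^2+\gamma)-K(\gamma^2|t|+\gamma^3).\tag{10}$$
The contribution $cs^2\gamma^2$ is positive even on the equator $t=0$, where all the unstable equilibria lie. It leads to the first inequality.

**Lemma 1.** For each $\eta\in(0,1)$ there are $c>0$ and $0<\kappa\le c_0$ such that, for small $\gamma$ and every regular state with $s\ge\eta$,
$$E'e^{-ht'^2}\le e^{-(1+c\gamma)ht^2-ch\gamma^2},\qquad0\le h\le\kappa/\gamma .$$

*Proof.* Since $\gamma|t|+\gamma^2\le2\sqrt\gamma\,(t^2+\gamma)$, (10) gives $E'D\ge2c\gamma(t^2+\gamma)$ for small $\gamma$ and a suitable $c$.

Next, $D=\tilde O(\gamma|t|+\gamma^2)$ and $h|D|\le12c_0|x|^2\le|x|^2/(4\lambda_1)$. Hence $E'D^2e^{h|D|}\le K\gamma^2(t^2+\gamma)$, with $K$ independent of $\kappa$. From $e^{-u}\le1-u+u^2e^{|u|}$ we get
$$E'e^{-hD}\le1-(2c-K\kappa)h\gamma(t^2+\gamma)\le e^{-ch\gamma(t^2+\gamma)}$$
when $\kappa\le c/K$. Multiply by $e^{-ht^2}$. ∎

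**Lemma 2.** (a) For the decreasing gain, $r_k\to0$ almost surely.

(b) For a constant gain and each $\eta>0$, there is $c>0$ such that $\limsup_kP(r_k>\eta)\le e^{-c/\gamma}$ for small $\gamma$.

*Proof.* (a) Fix $\eta\in(0,1)$ and a large $m$. Let $\Omega_k$ be the event that the states $m,\dots,k$ are all regular and satisfy $s\ge\eta$. For fixed $k$ put
$$h_j=\min\Big\{\kappa/\gamma_j,\ \prod_{i=j+1}^k(1+c\gamma_i)\Big\},\qquad m\le j\le k .$$
Then $h_{j-1}\le(1+c\gamma_j)h_j$, so Lemma 1 gives
$$E\big[e^{-h_jt_j^2};\Omega_j\big]\le e^{-ch_j\gamma_j^2}\,E\big[e^{-h_{j-1}t_{j-1}^2};\Omega_{j-1}\big].$$
As $h_kt_k^2\le1$, it follows that $P(\Omega_k)\le\exp\big(1-c\sum_{j=m+1}^kh_j\gamma_j^2\big)$. For each fixed $j$, we have $h_j\gamma_j^2=\kappa/j$ once $k$ is large. Thus $P(\Omega_k)\to0$.

By (7) and the Borel–Cantelli lemma, only finitely many states are irregular. Since $m$ and $\eta$ are arbitrary, $\liminf s_k=0$ almost surely.

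By (10), $E'D\ge-K\gamma^2$ at regular states, and $D\ge-1$ always. So
$$t_k^2+\sum_{j=m+1}^k\big(K\gamma_j^2+1\{\text{state }j-1\text{ is irregular}\}\big)$$
is a submartingale, bounded in $L^1$ by (7). Hence $t_k^2$ converges, and $s_k\to0$. Finally $M_k\to0$ almost surely by (6), so $R_k\to1$ by (4) and (5).

(b) Fix $\eta\in(0,1)$, and put $h=\kappa/\gamma$ and $F_k=Ee^{hs_k^2}$. For large $k$, split $F_k$ according to the state $k-1$.

- Regular states with $s\ge\eta$ contribute at most $e^{-c\kappa\gamma}F_{k-1}$, by Lemma 1.
- Regular states with $s<\eta$ contribute at most $e^{h\eta^2}Ee^{12\kappa|x|^2}\le Ke^{h\eta^2}$.
- Irregular states contribute at most $2e^{h-c_0/\gamma}\le2$, by (7).

Hence $\limsup_kF_k\le K\gamma^{-1}e^{h\eta^2}$. By Jensen's inequality, the same bound holds with $\sum_jw_js_{j-1}^2$ in place of $s_k^2$. By Markov's inequality, each of these two quantities exceeds $2\eta^2$ with probability at most $K\gamma^{-1}e^{-\kappa\eta^2/\gamma}$ for large $k$. By (4) and (5),
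$$r_k\le s_k+\lambda_1\sum_jw_js_{j-1}^2+|M_k|+o(1)\qquad(k\to\infty).$$
Together with (6), this proves (b) with $(4+2\lambda_1)\eta$ in place of $\eta$, which suffices. ∎

**Comparison with the linear recursion.** Let $\theta=(ty,\,R-1)$, which does not depend on the sign of $v$. In (3) take
$$A=\mathrm{diag}(\lambda_1-1,\dots,\lambda_{n-1}-1,\,1),\qquad\zeta=(-x_\parallel x_\perp,\ x_\parallel^2-1).$$
Then $S=\mathrm{diag}(\lambda_1,\dots,\lambda_{n-1},2)$. Put $\Delta=\theta-L$, and let $\alpha$ be the smallest diagonal entry of $A$.

**Lemma 3.** For each $b\in(0,2\alpha)$ there is $\eta\in(0,1/2]$ such that, for small $\gamma$ and every state with $r\le\eta$,
$$E'|\Delta'|^2\le(1-b\gamma)|\Delta|^2+K\gamma(|L|^4+\gamma^2).$$

*Proof.* A state with $r\le1/2$ is regular, and $\bar a=\gamma(1+O(r))$. With $C_\perp=\mathrm{diag}(\lambda_1,\dots,\lambda_{n-1})$, we have
$$g=x_\parallel x_\perp+\tilde O(s),\qquad E'g=(C_\perp-I)ty-2(\rho-1)ty,\qquad\epsilon^2=x_\parallel^2+\tilde O(s),\qquad E'\epsilon^2=\rho .$$
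Since $\rho-1=O(s^2)$, equation (9) and the recursion for $R$ become
$$\theta'=(I-\gamma A)\theta+\gamma\zeta+\gamma e,\qquad e=\tilde O(r+\gamma),\qquad E'e=O(r^2+\gamma).$$
Thus $\Delta'=(I-\gamma A)\Delta+\gamma e$. Fix $b_1\in(b,2\alpha)$. Expanding the square and using Young's inequality, we obtain, for small $\gamma$,
$$\begin{aligned}E'|\Delta'|^2&\le(1-\alpha\gamma)^2|\Delta|^2+K\gamma|\Delta|(r^2+\gamma)+K\gamma^2(r^2+\gamma^2)\\&\le(1-b_1\gamma)|\Delta|^2+K\gamma(r^4+\gamma^2),\end{aligned}$$
with $K$ independent of $\eta$. Since $s\le1/2$, we have $r\le2|\theta|\le4\max(|\Delta|,|L|)$. Therefore
$$r^4\le16\eta^2|\Delta|^2+256|L|^4\qquad\text{when }r\le\eta.\tag{11}$$
Choose $\eta$ with $16K\eta^2\le b_1-b$. ∎

To pass from $\theta$ to the eigenvector, we use
$$|(\hat v-u_n)-(ty,0)|\le\sqrt2\,(1-|t|)\le2s^2.\tag{12}$$
The results are now stated in the original scale, under the assumptions of Section 2.

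**Result 1 for decreasing gain ($\beta=1$).** If $\lambda_{n-1}>3\lambda_n/2$, the modified PAST algorithm satisfies
$$\sqrt k\,(R_k-\lambda_n)\Rightarrow N(0,2\lambda_n^2),\qquad\sqrt k\,(\hat v_k-u_n)\Rightarrow N\Big(0,\sum_{i=1}^{n-1}\frac{\lambda_i}{2\lambda_i-3\lambda_n}u_iu_i^\top\Big).$$
The convergence is joint, and the two limits are independent.

*Proof.* Here $\alpha>1/2$, so we may take $b>1$ in Lemma 3. For large $m$, let $G_k=\{r_j\le\eta\text{ for }m\le j\le k\}$ and $U_k=E[|\Delta_k|^2;G_k]$. Lemma 3 and Theorem 1 give $U_k\le(1-b/k)U_{k-1}+Kk^{-3}$, that is,
$$kU_k\le\Big(1-\frac{b-1}{k-1}\Big)(k-1)U_{k-1}+Kk^{-2}.$$
Hence $kU_k\to0$. By Lemma 2(a), $P(\bigcap_kG_k)\to1$ as $m\to\infty$. So $\sqrt k\,\Delta_k\to0$ in probability, and $\sqrt k\,\theta_k\Rightarrow N(0,S(2A-I)^{-1})$ by Theorem 1. Eventually $s_k\le2|\theta_k|$, so $\sqrt k\,s_k^2\to0$ in probability. Apply (12) and undo the scaling. ∎

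**Result 2 for constant gain ($\beta<1$).** As $k\to\infty$ and then $\beta\to1$, the modified PAST algorithm satisfies
$$\frac{R_k-\lambda_n}{\sqrt{1-\beta}}\Rightarrow N(0,\lambda_n^2),\qquad\frac{\hat v_k-u_n}{\sqrt{1-\beta}}\Rightarrow N\Big(0,\sum_{i=1}^{n-1}\frac{\lambda_i}{2(\lambda_i-\lambda_n)}u_iu_i^\top\Big).$$
The convergence is joint, the two limits are independent, and the covariance matrices converge to those of the limit.

*Proof.* For large $k$ we have $R_k\le1+\sum_jw_j|x_j|^2$, so $E|\Delta_k|^4\le K$. Use Lemma 3 with $b=\alpha$ on $\{r_{k-1}\le\eta\}$, and the Cauchy–Schwarz inequality on its complement. With Theorem 2, this gives
$$E|\Delta_k|^2\le(1-\alpha\gamma)E|\Delta_{k-1}|^2+K\gamma^3+KP(r_{k-1}>\eta)^{1/2}.$$
By Lemma 2(b), $\limsup_kE|\Delta_k|^2\le K\gamma^2$. By (11) and Lemma 2(b), also $\limsup_kEs_k^4\le K\gamma^2$.

In view of (12), $(\hat v_k-u_n,\,R_k-1)$ is therefore within $O(\gamma)$ in $L^2$ of $L_k$ with a zero inserted as its $n$th coordinate. After division by $\sqrt\gamma$, this error affects neither the limit law nor the limit covariance in Theorem 2. ∎

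This proof applies unchanged to the LMS type algorithm, for which $\gamma=\lambda_n\mu$ in the original scale.

For the KR algorithm, put $v_k=V_k/|V_k|$ and define $\epsilon_k,\psi_k$ as in (1). Then (2) reads
$$V_k=|V_{k-1}|\,(v_{k-1}-\mu\epsilon_k\psi_k).\tag{13}$$
So the direction of the KR vector is exactly the LMS type estimate, and we have proved the following.

**Result 3.** For the LMS type algorithm, and for $v_k=V_k/|V_k|$ in the KR algorithm, as $k\to\infty$ and then $\mu\to0$,
$$\frac{\hat v_k-u_n}{\sqrt\mu}\Rightarrow N\Big(0,\sum_{i=1}^{n-1}\frac{\lambda_i\lambda_n}{2(\lambda_i-\lambda_n)}u_iu_i^\top\Big),$$
and the covariance matrices converge to that of the limit.

## 5 Counterexamples

The proof is complete. This section only shows that two stronger readings of the statements in [1] are false.

**The KR vector must be normalized.** By (13), $|V_k|^2=|V_{k-1}|^2(1+\mu^2\epsilon_k^2|\psi_k|^2)$. Given the past, $\epsilon_k$ and the component of $\psi_k$ along a unit vector orthogonal to $v_{k-1}$ are jointly normal, with covariance between $\lambda_nI$ and $\lambda_1I$. So $|\epsilon_k\psi_k|\ge1$ has conditional probability at least a positive constant, and it occurs infinitely often. Hence $|V_k|\to\infty$ almost surely for every $\mu>0$.

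**The covariances in Result 1 need not converge.** Take $C=\mathrm{diag}(8/5,1)$, $v_0=u_1$ and $q_0=8m/5$, with $m$ large. We shift the clock so that the run starts at $k=m$ with $t_m=0$ and $R_m=8/5$. This only multiplies $R_k$ by a deterministic factor tending to $1$.

Call a state *near* if $|t|\le\eta$ and $|R-8/5|\le\eta$. At such a state, with $\gamma=1/k\le\eta^2$, we have $E'\epsilon^2\psi_\parallel^2=8/5+O(\eta)$. Then (8) gives, with errors $O(\eta)(t^2+\gamma)$,
$$E'(kD)\approx\tfrac34t^2+\tfrac58\gamma,\qquad E'(kD)^2\approx\tfrac52t^2,\qquad E'|kD|^3\approx0 .$$
Use $e^{-u}\ge1-u+u^2/2-u^3/6$. For a sufficiently small fixed $\eta$ and $b=19/20$,
$$E'e^{-3kD/2}\ge1+\tfrac{27}{16}t^2-\tfrac{15}{16}\gamma-K\eta(t^2+\gamma)\ge(1-b/k)e^{3t^2/2}.$$
Thus $f_k=e^{-3kt_k^2/2}$ satisfies $E'f_k\ge(1-b/k)f_{k-1}$ at near states.

Let $N_k$ be the event that the states $m,\dots,k$ are all near. On $N_{k-1}\setminus N_k$, either $f_k\le e^{-3k\eta^2/2}$ or $|M_k|>\eta/2$, where $M_k$ is now summed over $m<j\le k$. By (6),
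$$E[f_k;N_k]\ge(1-b/k)E[f_{k-1};N_{k-1}]-3e^{-ck},\qquad E[f_m;N_m]=1,$$
with $c$ independent of $m$. Put $\Pi_k=\prod_{j=m+1}^k(1-b/j)$, so that $\Pi_k\ge m/k$. For large $m$,
$$P(N_k)\ge E[f_k;N_k]\ge\Pi_k\Big(1-\frac3m\sum_{j>m}je^{-cj}\Big)\ge\frac{\Pi_k}2\ge ck^{-19/20}.$$
On $N_k$, both $R_k$ and $u_1^\top\hat v_k$ are at distance at least $1/2$ from their almost sure limits $1$ and $0$. Their variances are therefore at least $ck^{-19/20}$ for large $k$. So $k\,\mathrm{var}(R_k)$ and $k\,\mathrm{var}(u_1^\top\hat v_k)$ both tend to infinity, although $\lambda_1>3\lambda_2/2$.

## 6 Conclusions

The three asymptotic distributions of Sakai and Miyagi hold for i.i.d. Gaussian input and every initial vector, under the eigenvalue conditions and normalizations stated above. One exponential inequality brings the estimate to the minor component, and one mean square inequality reduces its error to a sum of independent vectors. The radial direction, which obstructs the ODE theorems, does not enter the argument.
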